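\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[square]{natbib}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newcommand{\reals}{\mathbb{R}}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Short Proof of Robustness for Adaptive Fast Gradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fast gradient method sets its momentum from the strong convexity parameter $\mu$. Barr\'e and d'Aspremont showed that its linear rate survives when $\mu$ is replaced by non increasing upper estimates whose error decays like $1/k^2$. We give a short, self-contained proof of their theorem, for the same algorithm and under the same hypotheses, with half the constant. One use of the proximal gradient inequality and two uses of the convexity of the squared norm show that an iteration multiplies a potential by at most $1+O(\mu_k-\mu)$. The theorem follows because the product of these factors converges.
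\end{abstract}

\section{Introduction}
Consider the composite problem
\[
\min_{x\in\reals^n} f(x):=h(x)+\psi(x),
\]
with $h$ an $L$-smooth, $\mu$-strongly convex function and $\psi$ convex. If $\mu$ is known, the Accelerated Proximal Gradient method (APG) produces points $y_k$ with
\begin{equation}\label{eq:fast}
f(y_k)-f^*=O\Big(\big(1-\sqrt{\mu/L}\big)^k\Big),
\end{equation}
see \citep{Nest18,Beck17}. An unknown $\mu$ is traditionally handled by restarts \citep{Nest13,Roul17}. \citet{Barr19} instead feed online estimates $\mu_k\geq\mu$ to a single run of a method called AdaptAPG. Their main theorem (Proposition~2.8 there) states that \eqref{eq:fast} persists if the $\mu_k$ are non increasing and $\mu_k-\mu\leq C/(k+1)^2$ for a small enough $C$. Later restart-free methods include those of \citep{Barr20,Cava25,Bene26}.

The original proof, which is the only one we know of, has three stages. An induction on the minimum values of an estimate sequence bounds the primal gap by a sum of errors over all past extrapolated points (Proposition~2.4 there). The distance from the next extrapolated point to the optimum is then bounded using the same sum (Lemma~2.5). Finally, a strong induction bounds each term of the sum, and closes because $C$ is small (Lemmas~2.6 and~2.7).

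Our tools come from the analysis of FISTA \citep{Beck09}. Testing the proximal gradient inequality at a convex combination of the iterate and the optimum is a standard device \citep{Cham16,Beck17,Cala17}, and so is trading estimate sequences for potentials \citep{Wils16}. Closest to this note, \citet[Lemma~3.10]{Li26} and \citet[Lemma~2]{Bene26} prove one-step inequalities that allow $\mu$ to be overestimated. The former also use strong convexity to absorb the resulting error in the contraction factor, and \eqref{eq:chain} below is a shorter derivation of a special case of an inequality in the proof of their lemma. Both results concern methods that extrapolate from the last two iterates. AdaptAPG does not have this form when the estimates vary, since it extrapolates towards the minimizer of a model built from the whole past.

Our aim is to replace the three stages by one inequality between consecutive iterations. The contributions are as follows.
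\begin{itemize}
\item We observe that the minimizer of the model in AdaptAPG is a convex combination of its previous value and of the usual FISTA auxiliary point. The memory of the method then costs a single use of convexity.
\item We deduce the theorem of Barr\'e and d'Aspremont, with $5/4$ in place of $5/2$. The proof does not track minimum values of the models, bound the extrapolated points, or carry a sum over past iterates.
\item The same inequality covers all summable errors, with no smallness condition, as well as estimates that do not converge to $\mu$.
\end{itemize}

\subsection*{Notation}
The norm is Euclidean and $\psi$ is proper, closed and convex. A function $F$ is $\sigma$-strongly convex if, for all $p,q$ and $t\in(0,1)$,
\begin{equation}\label{eq:sc}
F((1-t)p+tq)\leq(1-t)F(p)+tF(q)-\tfrac{\sigma}{2}t(1-t)\|p-q\|^2 .
\end{equation}
Thus $f$ is $\mu$-strongly convex, with $\mu>0$. We write $x^*$ for its minimizer and $f^*=f(x^*)$. The proximal gradient step $T_L(x)$ is the minimizer of
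\[
M_x(u)=h(x)+\nabla h(x)^T(u-x)+\tfrac L2\|u-x\|^2+\psi(u),
\]
and $g_L(x)=L(x-T_L(x))$.

\section{Nesterov Acceleration with Overestimated Strong Convexity}
Throughout, $(\mu_i)_{i\geq0}$ is a non increasing sequence with $\mu_i\geq\mu$. We take $\mu_1<L$, as the definition of the method requires.

\subsection{The AdaptAPG Method}
Algorithm~\ref{algo} is Algorithm~3 of \citep{Barr19}. Our $\phi_k$ is the function $m_k+\frac{a_0\mu_0}{2}\|\cdot-x_0\|^2$ of that paper up to an additive constant, which has no effect on the iterates.

\begin{algorithm}[h]
\caption{AdaptAPG}\label{algo}
\begin{algorithmic}
\STATE \textbf{Input:} $x_0\in\reals^n$, $L$, $(\mu_i)_{i\geq0}$
\STATE $A_0=a_0=1$, \ $y_0=x_0$, \ $\phi_0(u)=\frac{\mu_0}{2}\|u-x_0\|^2$
\FOR{$k\geq0$}
\STATE $\tau_k=\sqrt{\mu_{k+1}/L}$, \ $A_{k+1}=A_k/(1-\tau_k)$, \ $a_{k+1}=A_{k+1}-A_k=\tau_kA_{k+1}$
\STATE $v_k=\argmin_u\phi_k(u)$
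\STATE $x_{k+1}=(\tau_kv_k+y_k)/(1+\tau_k)$
\STATE $y_{k+1}=T_L(x_{k+1})$
\STATE $\phi_{k+1}(u)=\phi_k(u)+a_{k+1}\big(g_L(x_{k+1})^Tu+\frac{\mu_{k+1}}{2}\|u-x_{k+1}\|^2\big)$
\ENDFOR
\STATE \textbf{Output:} $y_{k+1}$
\end{algorithmic}
\end{algorithm}

We need two textbook facts, quadratic growth and the proximal gradient inequality.

\begin{lemma}\label{lem:basic}
For all $x,u\in\reals^n$,
\begin{align}
f^*+\tfrac\mu2\|u-x^*\|^2&\leq f(u),\label{eq:growth}\\
f(T_L(x))+\tfrac L2\|T_L(x)-u\|^2&\leq f(u)+\tfrac{L-\mu}{2}\|x-u\|^2.\label{eq:prox}
\end{align}
\end{lemma}
\begin{proof}
The usual argument is recalled in Appendix~\ref{ap}.
\end{proof}

\subsection{Robustness to Upper Estimates of Strong Convexity Parameter}
We will show that, when $\mu_k$ approaches $\mu$ fast enough, the potential
\[
E_k=A_k\big(f(y_k)-f^*\big)+\frac{S_k}{2}\|v_k-x^*\|^2,
\qquad S_k=\sum_{i=0}^ka_i\mu_i,
\]
stays bounded. We assume $f(x_0)<\infty$, since the bounds on the primal gap are trivial otherwise.

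Translating the variable and shifting $f$, we take $x^*=0$ and $f^*=0$ in the proofs. When $k$ is fixed, we abbreviate
\[
\tau=\tau_k,\qquad \nu=\mu_{k+1}=L\tau^2,\qquad y=y_k,\qquad v=v_k,\qquad
w=\frac{y_{k+1}-(1-\tau)y}{\tau}.
\]
With constant estimates, $v_{k+1}$ equals $w$. In general it lies between $v$ and $w$.

\begin{lemma}\label{lem:v}
We have $S_{k+1}v_{k+1}=(S_k-A_k\nu)\,v+A_{k+1}\nu\,w$, and
\begin{equation}\label{eq:v}
S_{k+1}\|v_{k+1}-x^*\|^2\leq(S_k-A_k\nu)\|v-x^*\|^2+A_{k+1}\nu\|w-x^*\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
The quadratic $\phi_k$ has gradient $S_k(u-v_k)$. Differentiating its update at $u=0$ gives
\begin{align*}
S_{k+1}v_{k+1}&=S_kv+a_{k+1}L\big(y_{k+1}-(1-\tau^2)x_{k+1}\big)\\
&=S_kv+A_{k+1}\nu\big(w-(1-\tau)v\big),
\end{align*}
because $(1-\tau^2)x_{k+1}=(1-\tau)(\tau v+y)$ and $a_{k+1}L\tau=A_{k+1}\nu$. As $(1-\tau)A_{k+1}=A_k$, this is the stated identity. Its two weights add up to $S_{k+1}$, and they are nonnegative since $S_k-A_k\nu=\sum_{i\leq k}a_i(\mu_i-\mu_{k+1})$. Convexity of $\|\cdot\|^2$ gives \eqref{eq:v}.
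\end{proof}

The next lemma measures the effect of one iteration on the potential.

\begin{lemma}\label{lem:step}
For all $k\geq0$,
\[
E_{k+1}\leq(1+\varepsilon_k)E_k,
\qquad\text{where}\quad
\varepsilon_k=\frac{\tau_k}{1-\tau_k^2}\cdot\frac{\mu_{k+1}-\mu}{\mu}.
\]
\end{lemma}
\begin{proof}
Let $\delta=(\nu-\mu)/(1-\tau^2)\geq0$, so that
\[
\frac{(L-\mu)\tau^2}{1-\tau^2}=\mu+\delta=\nu+\tau^2\delta .
\]
Apply \eqref{eq:prox} with $x=x_{k+1}$ and $u=(1-\tau)y$. Since $y_{k+1}-u=\tau w$ and $x_{k+1}-u=\tau\,\frac{v+\tau y}{1+\tau}$, we get
\begin{align}
f(y_{k+1})+\frac\nu2\|w\|^2
&\leq f\big((1-\tau)y\big)+\frac{(L-\mu)\tau^2}{2}\Big\|\frac{v+\tau y}{1+\tau}\Big\|^2\notag\\
&\leq(1-\tau)\Big[f(y)-\frac{\mu\tau}{2}\|y\|^2+\frac{\mu+\delta}{2}\big(\|v\|^2+\tau\|y\|^2\big)\Big]\notag\\
&=(1-\tau)\Big[f(y)+\frac\nu2\|v\|^2+\frac{\tau\delta}{2}\big(\|y\|^2+\tau\|v\|^2\big)\Big].\label{eq:chain}
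\end{align}
The second line uses \eqref{eq:sc} for $f$ between $y$ and $0$, and convexity of $\|\cdot\|^2$. Multiply by $A_{k+1}=A_k/(1-\tau)$ and add half of \eqref{eq:v}. The terms in $\nu$ cancel, leaving
\[
E_{k+1}\leq E_k+\frac{\tau\delta}{\mu}\cdot\frac{A_k\mu}{2}\big(\|y\|^2+\tau\|v\|^2\big)
\leq\Big(1+\frac{\tau\delta}{\mu}\Big)E_k,
\]
where the last step uses $\frac\mu2\|y\|^2\leq f(y)$, from \eqref{eq:growth}, and $\tau A_k\mu\leq S_k$.
\end{proof}

Multiplying these inequalities yields the main result. It is \citep[Proposition~2.8]{Barr19}, where the bound reads $5C_0/(2A_k)$.

\begin{proposition}\label{prop:main}
Suppose that $(\mu_i)$ is non increasing and that
\[
0\leq\mu_k-\mu\leq\frac{C}{(k+1)^2}\quad\text{for all }k\geq1,
\qquad\text{with}\quad
C\leq\frac{\mu\big(1-\sqrt{\mu_0/L}\big)}{3\sqrt{\mu_0/L}} .
\]
Then, for all $k\geq0$, the iterates of Algorithm~\ref{algo} obey
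\[
f(y_k)-f^*\leq\frac{5C_0}{4A_k}
\qquad\text{and}\qquad
A_k\geq\Big(1-\sqrt{\mu/L}\Big)^{-k},
\]
where $C_0=\max\big((\mu_0-\mu)\|x_0-x^*\|^2,\ 2(f(x_0)-f^*)+\mu\|x_0-x^*\|^2\big)$.
\end{proposition}
\begin{proof}
From $\tau_i\leq\sqrt{\mu_0/L}$ we get $C\leq\mu(1-\tau_i)/(3\tau_i)$, hence $\varepsilon_i\leq\frac{1}{3(i+2)^2}$ and $\sum_{i\geq0}\varepsilon_i\leq\frac13\big(\frac{\pi^2}{6}-1\big)<\frac29$. By Lemma~\ref{lem:step},
\[
A_k\big(f(y_k)-f^*\big)\leq E_k\leq e^{2/9}E_0\leq\tfrac54E_0 .
\]
Now $E_0=f(x_0)-f^*+\frac{\mu_0}{2}\|x_0-x^*\|^2$ is the average of the two numbers whose maximum is $C_0$, so $E_0\leq C_0$. Finally $A_k=\prod_{i<k}(1-\tau_i)^{-1}$, and $\tau_i\geq\sqrt{\mu/L}$.
\end{proof}

\section{Coarser Estimates of Strong Convexity Parameter}
Lemma~\ref{lem:step} assumes nothing about the speed at which $\mu_k$ approaches $\mu$, so it also applies to less accurate estimates. An extension to summable errors, as in the first item below, is announced without proof in \citep{Barr19}. The second item is a counterpart for AdaptAPG of the constant momentum rates of \citep{Li26}.

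\begin{corollary}
Run Algorithm~\ref{algo} with non increasing estimates $\mu_i\geq\mu$, with $\mu_1<L$.
\begin{enumerate}
\item If $\sum_i(\mu_i-\mu)<\infty$, then $K=\exp(\sum_i\varepsilon_i)$ is finite and, for all $k\geq0$,
\[
f(y_k)-f^*\leq\frac{KE_0}{A_k}\leq KE_0\Big(1-\sqrt{\mu/L}\Big)^k .
\]
\item If $\mu_1\leq(1+\eta)\mu$ for some $\eta\in[0,1)$, then, for all $k\geq0$,
\[
f(y_k)-f^*\leq E_0\Big(1-(1-\eta)\sqrt{\mu/L}\Big)^k .
\]
\end{enumerate}
\end{corollary}
\begin{proof}
Lemma~\ref{lem:step} gives $f(y_k)-f^*\leq E_0\prod_{i<k}(1-\tau_i)(1+\varepsilon_i)$. The first item follows from $\varepsilon_i\leq\frac{\tau_0}{1-\tau_0^2}\cdot\frac{\mu_{i+1}-\mu}{\mu}$. In the second case $(1-\tau_i)\varepsilon_i\leq\eta\tau_i$, so each factor is at most $1-(1-\eta)\tau_i$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Barr\'e and d'Aspremont(2019)]{Barr19}
M.~Barr\'e and A.~d'Aspremont. Polyak steps for adaptive fast gradient method. arXiv:1906.03056, 2019.

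\bibitem[Barr\'e et~al.(2020)]{Barr20}
M.~Barr\'e, A.~Taylor, and A.~d'Aspremont. Complexity guarantees for Polyak steps with momentum. In \emph{Conference on Learning Theory}, PMLR 125:452--478, 2020.

\bibitem[Beck(2017)]{Beck17}
A.~Beck. \emph{First-Order Methods in Optimization}, Chapter~10. SIAM, 2017.

\bibitem[Beck and Teboulle(2009)]{Beck09}
A.~Beck and M.~Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. \emph{SIAM Journal on Imaging Sciences}, 2(1):183--202, 2009.

\bibitem[Benedetti et~al.(2026)]{Bene26}
E.~Benedetti, C.~Castera, J.-F.~Aujol, S.~Rebegoldi, and L.~Zanni. Single-loop adaptive algorithm for convex and strongly convex optimization with anytime guarantees. arXiv:2612.34960, 2026.

\bibitem[Calatroni and Chambolle(2017)]{Cala17}
L.~Calatroni and A.~Chambolle. Backtracking strategies for accelerated descent methods with smooth composite objectives. arXiv:1709.09004, 2017.

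\bibitem[Cavalcanti et~al.(2025)]{Cava25}
J.~V.~Cavalcanti, L.~Lessard, and A.~C.~Wilson. Adaptive acceleration without strong convexity priors or restarts. arXiv:2506.13033, 2025.

\bibitem[Chambolle and Pock(2016)]{Cham16}
A.~Chambolle and T.~Pock. An introduction to continuous optimization for imaging. \emph{Acta Numerica}, 25:161--319, 2016.

\bibitem[Li and Wang(2026)]{Li26}
H.~Li and X.~Wang. Linear convergence of Nesterov's acceleration for all momentum parameter. arXiv:2611.10205, 2026.

\bibitem[Nesterov(2013)]{Nest13}
Y.~Nesterov. Gradient methods for minimizing composite functions. \emph{Mathematical Programming}, 140(1):125--161, 2013.

\bibitem[Nesterov(2018)]{Nest18}
Y.~Nesterov. \emph{Lectures on Convex Optimization}. Springer, 2018.

\bibitem[Roulet and d'Aspremont(2017)]{Roul17}
V.~Roulet and A.~d'Aspremont. Sharpness, restart and acceleration. In \emph{Advances in Neural Information Processing Systems}, pages 1119--1129, 2017.

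\bibitem[Wilson et~al.(2016)]{Wils16}
A.~C.~Wilson, B.~Recht, and M.~I.~Jordan. A Lyapunov analysis of momentum methods in optimization. arXiv:1611.02635, 2016.

\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:basic}}\label{ap}
Let $p$ minimize a $\sigma$-strongly convex function $F$. In \eqref{eq:sc} with $q=u$, bound the left side from below by $F(p)$, subtract $(1-t)F(p)$, divide by $t$ and let $t\to0$. This gives
\begin{equation}\label{eq:min}
F(p)+\tfrac\sigma2\|p-u\|^2\leq F(u).
\end{equation}
For $F=f$, this is \eqref{eq:growth}.

Smoothness and strong convexity of $h$ place $h(u)-h(x)-\nabla h(x)^T(u-x)$ between $\frac\mu2\|u-x\|^2$ and $\frac L2\|u-x\|^2$, that is,
\[
f\leq M_x\leq f+\tfrac{L-\mu}{2}\|\cdot-x\|^2 .
\]
Apply \eqref{eq:min} to the $L$-strongly convex function $M_x$, with $p=T_L(x)$. Using the lower bound on $M_x$ at $p$ and the upper bound at $u$ gives \eqref{eq:prox}. \qed

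\end{document}
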